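\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\alg}{\textbf{CoRound}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title{Collision-Free Adversarial Multi-Player Bandits:\\ Algorithm and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-player bandit, $m$ players share $K$ arms and cannot communicate. With
i.i.d.\ losses, they can reach regret $\tO(\sqrt T)$ while, with high probability,
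never choosing the same arm. With adversarial losses, this rate is known only for
strategies that pass information through collisions. In this work, we determine the
minimax regret when the losses are adversarial \emph{and} collisions are forbidden.
For all $2\le m<K$, it is $T^{5/8}$ up to factors polynomial in $K$ and $\log T$. We
design an algorithm, \alg{}, that uses shared randomness, attains this rate against
every oblivious adversary, and collides with probability at most $T^{-2}$. We then
prove a matching lower bound for every strategy that collides with probability at most
$1/T$. Forbidding collisions therefore changes the regret exponent in the adversarial
problem, although it does not in the stochastic one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Wireless devices often share a pool of channels without a controller. In each time slot,
a device picks one channel and learns the quality of that channel only. Two devices
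that pick the same channel \emph{collide}. The multi-player bandit models this situation:
devices are players, channels are arms, and the regret compares the players' total loss
over $T$ rounds with that of the best fixed set of distinct arms.

Two demands on such a system have been studied separately. The first is to avoid
collisions altogether. For i.i.d.\ losses, Bubeck and Budzinski~\cite{BB} and Bubeck,
Budzinski and Sellke~\cite{BBS} showed that this is compatible with regret
$\tO(\sqrt T)$. The second is to tolerate losses that change arbitrarily. Here Bubeck,
Li, Peres and Sellke~\cite{BLPS} conjectured that regret $\Omega(T^{2/3})$ is unavoidable
when collisions are not announced. Gan~\cite{Gan} recently refuted the conjecture with an
$\tO(\sqrt T)$ strategy, whose players still exchange information through the effect of
collisions on rewards. This leaves a basic question: \emph{how small can the regret be
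under adversarial losses if the players neither communicate nor collide?}

The problem is difficult because the players must agree, and not only learn. When the
best set changes, they have to settle who takes which arm, and each can consult only her
own samples. Agreement calls for accurate estimates, including estimates of bad arms.
Low regret calls for sampling bad arms rarely. With i.i.d.\ losses, a player who finds a
decision too close to call can collect more samples. With adversarial losses, she cannot
sample the past again.

\noindent\textbf{Contributions:}
(i)~We design an algorithm with regret $\tO(T^{5/8})$ and collision probability at most
$T^{-2}$, for any number of players and with polynomial dependence on the number of arms
(Sec.~\ref{sec:alg}). We know of no earlier collision-free strategy with sub-linear
adversarial regret.
(ii)~We prove that every strategy with collision probability at most $1/T$ has regret
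$\widetilde\Omega(T^{5/8})$ (Sec.~\ref{sec:lower}). We know of no earlier lower bound for
this problem with an exponent above $1/2$.
(iii)~Together, these bounds identify the minimax exponent and separate the problem from
both of its neighbours, the stochastic collision-free problem and the adversarial problem
with collisions.

\section{Model}
\label{sec:model}

This section defines the game and its two performance measures, and then describes how
arms are assigned to players.

\subsection{Bandit Formulation}

There are $m$ players and $K$ arms, with $2\le m<K$. The players know $m$, $K$, the
horizon $T$ and their own indices. They have private and shared randomness, as
in~\cite{BBS}. An oblivious adversary, who knows the strategy but not its random draws,
fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, player $j$ picks an arm
$A_t^j$. If nobody else picks it, she pays and observes $\ell_t(A_t^j)$ and sees nothing
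else. Otherwise she pays $1$. A collision may reveal any information about the rounds so
far; our results do not depend on this choice.

Write $\ell_t(S)=\sum_{i\in S}\ell_t(i)$ and $L_t=\sum_{s\le t}\ell_s$. An
\emph{$m$-set} is a set of $m$ arms. The \emph{regret} and the \emph{collision
probability} of a strategy are
\[
\Reg(T)=\sup_{\ell}\Big\{\E[\text{total loss paid}]-\min_{|S|=m}L_T(S)\Big\},
\qquad
\Col(T)=\sup_{\ell}\Pb(\text{some round has a collision}).
\]
We call a strategy \emph{collision-free} if $\Col(T)\le1/T$. The notation $\tO$ hides
factors $(K\ln T)^{O(1)}$. We write $v_{(r)}$ for the $r$th smallest coordinate of $v$,
with ties broken by index. Let $[x]_+=\max\{x,0\}$ and $\cl(x)=\min\{1,[x]_+\}$.

\subsection{Roles and Configurations}

A \emph{configuration} is an injective map $C:[m]\to[K]$ from \emph{roles} to arms. For
an $m$-set $S$, the configuration $\Move(C,S)$ is defined as follows. Roles whose arm lies
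in $S$ keep it. The other roles, in increasing order, receive the arms of
$S\setminus C([m])$ in increasing order. A role either stays or moves to an arm unused by
$C$, so
\begin{equation}
\label{eq:move}
\Move(C,S)(r)\ne C(r')\qquad\text{whenever } r\ne r'.
\end{equation}
Thus players with different roles cannot collide if some follow $C$ and the rest follow
$\Move(C,S)$. This device is from~\cite{BBS}.

\section{Algorithm \& Analysis}
\label{sec:alg}

We begin with the design of \alg{} (``coordinated rounding''), and then bound its
collision probability and its regret.

\subsection{Collision-Free Bandit Algorithm}

Suppose the regret budget is $R$. An arm that trails by $x\ge R$ in cumulative loss can be
sampled at rate $R/x$, so it is known to accuracy $\rho(x)=\sqrt{Tx/R}$. The leading arms
are known to accuracy $\sqrt T$. The players first choose a coarse configuration at
resolution $W$. This step causes a large loss only when they may disagree about the
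\emph{leading} arms, which has probability about $\sqrt T/W$ per round. They then refine
it among the arms that trail by $O(W)$, at total cost about $\rho(W)$. Balancing
$R=T^{3/2}/W=\rho(W)$ gives our parameters:
\[
R=T^{5/8},\qquad W=T^{7/8},\qquad \Lambda=100K\ln T,\qquad
c=\frac1{4m}\Big(1-\frac1{4K}\Big)^{m+K}\ge\frac1{8m}.
\]
Note that $\rho(x)\le T^{-1/8}x$ for $x\ge R$. An arm that falls behind and later recovers
is known less accurately than this sketch assumes. We pay for such arms with a learner that
tracks changing sets, since recoveries make its regret negative.

If $T<\Lambda^{64}$, player $j$ always plays arm $j$, with regret at most
$m\Lambda^{24}R$. From now on $T\ge\Lambda^{64}$. We describe one player and omit her
index. All shared random variables are independent and are drawn afresh in each round.

\step{Private learners.}
Let $\mathcal P=\{x\in(0,1]^K:\sum_ix(i)=m\}$. Learner~1 supplies estimates, and learner~2
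tracks changes. Their selection vectors are $x_1^2=(m/K)\one$ and
\begin{equation}
\label{eq:learners}
x_t^1=\arg\min_{x\in\mathcal P}\ \langle x,\hat L_{t-1}\rangle+R\sum_i\ln\frac1{x(i)},
\qquad
x_{t+1}^2=\arg\min_{x\in\mathcal P,\ x\ge1/T}\ \langle x,\hat\ell_t^2\rangle+\sqrt T\,\KL(x\|x_t^2).
\end{equation}
Here $\KL(y\|x)=\sum_iy(i)\ln(y(i)/x(i))$ and $\hat L_t=\sum_{s\le t}\hat\ell_s^1$. For
$b\in\{1,2\}$, the estimate is $\hat\ell_t^b(i)=m\ell_t(i)/(c\,x_t^b(i))$ if learner $b$ is
activated in round $t$ and arm $i$ is played, and zero otherwise.

\step{Tolerances.}
Let $F(D,\Delta)=D\,T^{-4\Delta/D}$. For $t\ge0$ define
\begin{align*}
\Delta_t(i)&=[L_t(i)-L_{t,(m)}]_+, &
D_t(i)&=R+\max_{0\le s\le t}\Delta_s(i),\\
z_t(i)&=\min\{L_t(i),\,L_{t,(m)}+6W\}, &
g_t&=\min\Big\{2T,\ \max_{i,\ 0\le s\le t}F(D_s(i),\Delta_s(i))\Big\}.
\end{align*}
The number $g_t\ge R$ is a smooth measure of the largest deficit from which an arm has
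recovered. The player computes $\hat\Delta_t,\hat D_t,\hat z_t,\hat g_t$ by the same
formulas from $\hat L$. Time is split into \emph{blocks} of $\lceil W\rceil$ rounds. In the
block that starts at round $t_0+1$, her tolerances are
\begin{equation}
\label{eq:tol}
\varepsilon=\Lambda^6\rho(\hat g_{t_0}),\qquad u=\Lambda^6\rho(\hat g_{t_0}+W).
\end{equation}
They never decrease, and $\varepsilon\le u\le2\Lambda^6T^{11/16}\le W/\Lambda^2$.

\step{Coarse configuration.}
Put $v=\hat z_{t_0}$, $y_r=v_{(r+1)}-v_{(r)}$ for $r\in[m]$, and $y_i^\circ=v(i)-v_{(m+1)}$
for $i\in[K]$. Draw shared thresholds $\xi_r,\xi_i^\circ$ uniformly from $[W,2W)$, and
define the margins
\[
\mu_*=\min_{r<m}\dist(y_r-\xi_r,W\ZZ),\qquad
\mu_0=\min\Big\{\dist(y_m-\xi_m,W\ZZ),\ \min_i\dist(y_i^\circ-\xi_i^\circ,W\ZZ)\Big\}.
\]
Call $r<m$ a \emph{cut} if $y_r>\xi_r$. Let $r_0$ be the last cut, or $0$ if there is none.
The cuts split the $m$ arms with smallest $v$ into consecutive groups. List these arms as
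$a_1,\dots,a_m$, group by group and by index inside a group. Set
\[
d=\min\big\{m,\ [\mu_*/\varepsilon-1]_+,\ \max\{r_0,(y_m-\xi_m)/u\}\big\}.
\]
Starting at $0$, lay the following $m+K$ labelled half-open intervals end to end.
\begin{enumerate}
\item For $r=1,\dots,m$, a \emph{front} interval with label $a_r$ and length $\cl(3(d-r)+1)$.
\item For $i=1,\dots,K$, a \emph{back} interval with label $i$ and length
$\cl((\xi_i^\circ-y_i^\circ)/u)$. If $i=a_r$, this length is multiplied by $\cl(3(r-d)-2)$.
\end{enumerate}
Let $C^0(r)$ be the label of the interval containing
$p_r=(r-\frac12)(1+\frac1{2m})\in(r-1,r)$.

This is a configuration. Each of the $m+1$ arms with smallest $v$, except possibly
$a_{\lceil d\rceil}$, owns an interval of length one, so every $p_r$ is covered. The front
interval of $a_r$ is nonempty only if $d>r-\frac13$, and its back interval only if
$d<r-\frac23$. Finally, the points are more than one apart. Note also that $C^0(r)=a_r$ for
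$r\le d$.

\step{Refinement.}
Let $h_k=2^{1-k}W$, and let $H$ be the first $k$ with $h_k\le R$. Then $m+H+3\le\Lambda$.
Draw shared uniform vectors $\zeta\in[0,R]^K$ and $\chi^k\in[0,h_k)^K$ for $k\in[H]$. Round
$\hat z_{t-1}$ down to the lattice $\chi^k+h_k\ZZ^K$, and write the result as
$\hat z_{t-1}-o^k$. Let $S^k$ be the set of the $m$ smallest coordinates of
$\hat z_{t-1}-o^k+\zeta$. Put $\mu_k=\min_i\dist(o^k(i),h_k\ZZ)$ and
\begin{equation}
\label{eq:depth}
Z=\min\Big\{H,\ \big[\min\{\mu_*/\varepsilon,\mu_0/u\}-m-2\big]_+,\
\min_{k\in[H]}\big(k-1+[\mu_k/u-1]_+\big)\Big\}.
\end{equation}
The depth $Z$ says how many refinements are safe. Algorithm~\ref{alg:main} assembles the
pieces. We call the player \emph{free} when she passes the test in line~\ref{line:free}.
Dependent rounding~\cite{GKPS} turns any $x\in\mathcal P$ into a random $m$-set that contains
each arm $i$ with probability $x(i)$.

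\begin{algorithm}[t]
\caption{\alg{} for player $j$}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $C^0$, the sets $S^1,\dots,S^H$ and the depth $Z$. Let $C^k=\Move(C^{k-1},S^k)$.
\State Draw, shared and uniformly, $\theta\in[0,1)$, $J\in[m]$ and a permutation $\pi$ of $[m]$.
\State $n=\lfloor Z+\theta\rfloor$ and $C=C^n$.
\If{$J=j$, \ $Z+\theta-n\in[\frac14,\frac34]$ \ and \ $\min\{\mu_*,\mu_0\}\ge W/(8K)$}\label{line:free}
\State Activate a learner $b\in\{1,2\}$ chosen by a private fair coin.
\State Privately draw $Y$ from $x_t^b$ by dependent rounding, and set $C=\Move(C^n,Y)$.
\EndIf
\State Play $C(\pi(j))$, and update both learners by~\eqref{eq:learners}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret and Collision Analysis}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C_1$ such that, for all $2\le m<K$ and $T\ge3$, \alg{}
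satisfies
\[
\Reg(T)\le(K\ln T)^{C_1}\,T^{5/8}\qquad\text{and}\qquad\Col(T)\le T^{-2}.
\]
\end{theorem}

\begin{proof}
Fix the losses. We analyse the \emph{shadow run}, in which a player pays and observes the
loss of her arm even when she collides. It equals the real run unless it contains a
collision. Let $\Pb_t$ and $\E_t$ condition on the rounds before $t$.

Each threshold and lattice shift is uniform over a full period. Hence, for each player, the
variables $\mu_*,\mu_0,o^1,\dots,o^H,\zeta,\theta,J,\pi$ are independent under $\Pb_t$, and
\emph{their law does not depend on the past}. Each $o^k$ is uniform on $[0,h_k)^K$. The
player is therefore free with probability exactly $2c$. Her role is uniform and independent
of $C$, so she activates learner $b$ and plays $i$ with probability $c\,x_t^b(i)/m$. Thus
\begin{equation}
\label{eq:unbiased}
\E_t\hat\ell_t^b=\ell_t,\qquad \E_t\big[\hat\ell_t^b(i)^2\big]\le\frac m{c\,x_t^b(i)}.
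\end{equation}
If $n<k\le H$, then $Z<k$, so one of $\mu_*,\mu_0,\dots,\mu_k$ is below $\Lambda u$. A union
bound gives
\begin{equation}
\label{eq:shallow}
\Pb_t(n<k)\le\frac{4K\Lambda u}W+\sum_{k'=1}^k\frac{2K\Lambda u}{h_{k'}}\le\frac{\Lambda^2u}{h_k}.
\end{equation}
The optimality conditions in~\eqref{eq:learners} give
$x_t^1(i)=R/\max\{R,\hat L_{t-1}(i)-\lambda\}$ for a multiplier $\lambda$. If
$\lambda<\hat L_{t-1,(m)}-KR$, these coordinates would sum to less than $m$. Therefore
\begin{equation}
\label{eq:rate}
1/x_t^1(i)\le K+\hat\Delta_{t-1}(i)/R.
\end{equation}

\step{Step 1: accuracy of the estimates.}
We construct an event $\mathcal E$ of probability at least $1-T^{-2}$ on which, for all
players, arms $i$, ranks $r\le m$ and times $t$,
\begin{align}
|\hat L_t(i)-L_t(i)|&\le\Lambda^2\rho(g_t+\Delta_t(i)),\label{eq:acc1}\\
|\hat L_{t,(r)}-L_{t,(r)}|&\le\Lambda^2\rho(g_t),\label{eq:acc2}\\
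|\hat g_t-g_t|&\le\Lambda^{-4}g_t,\label{eq:acc3}\\
\|\hat z_t-z_t\|_\infty&\le\Lambda^3\rho(g_{t_0}+W)\qquad\text{if } t_0\le t\le t_0+\lceil W\rceil.\label{eq:acc4}
\end{align}

First, \eqref{eq:acc1} implies~\eqref{eq:acc2} at the same time $t$. The $r$ best arms have
$\Delta_t(i)=0$, which gives the upper bound. An arm of true rank at least $r$ has
$L_t(i)\ge L_{t,(r)}+\Delta_t(i)$. By concavity,
$\rho(g_t+\Delta_t(i))\le\rho(g_t)+T^{-1/8}\Delta_t(i)$. So its estimate is at least
$L_{t,(r)}-\Lambda^2\rho(g_t)$, which gives the lower bound. Put $V_t(i)=D_t(i)+g_t$, which is
deterministic and nondecreasing, and $\eta=2\Lambda^2T^{-1/8}\le2\Lambda^{-6}$. The two bounds
yield
\begin{equation}
\label{eq:gap}
|\hat\Delta_t(i)-\Delta_t(i)|\le\eta(g_t+\Delta_t(i))\le\eta V_t(i).
\end{equation}

We now prove~\eqref{eq:acc1}. The cap $2T$ is never active in the true $g_t$. If
$4\Delta_t(i)\ln T\le D_t(i)$, then $g_t\ge D_t(i)/e$. Hence in all cases
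$V_t(i)\le4(g_t+\Delta_t(i))\ln T$. Fix a player, $i$ and $t$, and let $B=16K^3V_t(i)/R$. The
martingale differences
\[
\big(\hat\ell_s^1(i)-\ell_s(i)\big)\,\one\{m/(c\,x_s^1(i))\le B\},\qquad s\le t,
\]
have absolute value and conditional variance at most $B$. By Freedman's
inequality~\cite{Freedman}, their sum exceeds $a$ in absolute value with probability at most
$2\exp(-a^2/(2TB+2Ba/3))$. Take $a=3\sqrt{5TB\ln T}$, which is at most $3T$ and at most
$\Lambda^2\rho(g_t+\Delta_t(i))$. The probability is then at most $2T^{-5}$. Let $\mathcal E$
be the event that none of these $mKT$ deviations occurs.

On $\mathcal E$, argue by induction on $t$. If~\eqref{eq:acc1} holds before time $t$,
then~\eqref{eq:gap} gives $\hat\Delta_{s-1}(i)\le2V_t(i)$ for $s\le t$. By~\eqref{eq:rate},
$m/(c\,x_s^1(i))\le B$. All the indicators equal one, and~\eqref{eq:acc1} holds at time $t$.

For~\eqref{eq:acc3}, note that $|\partial_DF|\le1$ and $|\partial_\Delta F|\le4\ln T$.
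By~\eqref{eq:gap}, estimation changes each argument of $F(D_s(i),\Delta_s(i))$ by at most
$\eta V_s(i)$. If $D_s(i)\le g_s$, the value changes by at most $2\eta g_s(1+4\ln T)$.
Otherwise the arguments change by at most $2\eta D_s(i)$. Since $\Delta_s(i)\le D_s(i)$, the
logarithm of the value then changes by at most $4\eta+32\eta\ln T$. In both cases the value
changes by at most $\Lambda\eta g_s\le\Lambda^{-4}g_t$.

For~\eqref{eq:acc4}, suppose first that $\Delta_t(i)>g_t+8W$. Then $\hat\Delta_t(i)\ge6W$
by~\eqref{eq:gap}, so both $z_t(i)$ and $\hat z_t(i)$ are clipped and~\eqref{eq:acc2} applies.
Otherwise the error is at most $\Lambda^2\rho(2g_t+8W)$. Each $\Delta_s(i)$ and $D_s(i)$ changes
by at most one per round, so $g_t\le g_{t_0}+2W(1+4\ln T)$. This proves~\eqref{eq:acc4}.

\step{Step 2: there is no collision on $\mathcal E$.}
Fix a round and two players, and use primes for the second. Consider the ratios
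\[
\frac{y_r-\xi_r}\varepsilon\ \ (r<m),\qquad \frac{\mu_*}\varepsilon,\qquad
\frac{y_m-\xi_m}u,\qquad \frac{\xi_i^\circ-y_i^\circ}u,\qquad \frac{\mu_k}u\ \ (0\le k\le H).
\]
The first two numerators depend only on the $m$ smallest order statistics.
By~\eqref{eq:acc2}--\eqref{eq:acc4}, the two versions of any numerator differ by at most
$5\Lambda^{-3}$ times either version of its denominator. The denominators agree within a factor
$1\pm2\Lambda^{-4}$. So, after truncation to $[-\Lambda,\Lambda]$, the two versions of any ratio
differ by at most $\delta=\Lambda^{-2}$. The truncation changes neither $d$, nor the interval
lengths, nor $Z$. In particular, $|Z-Z'|\le\delta$. We need three facts.

\emph{(a) We have $|d-d'|\le\delta$, and $a_r=a_r'$ for $r\le\lceil\max\{d,d'\}\rceil$.}
This is trivial if $d=d'=0$. Otherwise $\mu_*/\varepsilon>1$ for one of the players, so both have
the same cuts. Hence $r_0=r_0'$ and $|d-d'|\le\delta$. At a cut $r$ we have
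$y_r>W>2\|v-v'\|_\infty$, so the players have the same set of $r$ smallest arms. Their lists
therefore agree up to $r_0$. If $\max\{d,d'\}>r_0$, then also $y_m>W$ for one of them, and the
whole lists agree.

\emph{(b) We have $C^0(r)\ne(C^0)'(r')$ for $r\ne r'$.}
By (a), the two versions of each length differ by at most $4\delta$. The two versions of each
endpoint thus differ by at most $8K\delta<1/(2m)$. Since $|p_r-p_{r'}|\ge1+1/(2m)$, the two
players do not select the same interval. By (a), different selected intervals could share a label
only if they were the front and back intervals of one arm. That would require $|d-d'|>\frac13$.

\emph{(c) If $\min\{\mu_*/\varepsilon,\mu_0/u\}>m+2$, then $C^0=(C^0)'$.}
In this case $d=d'\in\{r_0,m\}$, and each factor $\cl((\xi_i^\circ-y_i^\circ)/u)$ takes the same
value, $0$ or $1$, for both players. Now apply (a).

Suppose $n\ge1$. Then $Z>n-1$, so (c) applies and $\mu_k>u$ for $1\le k\le n$. Both players
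obtain the same lattice points at these levels. Hence they compute the same $C^0,\dots,C^n$.

If neither player is free, assume $n\ge n'$, so that $n'\in\{n-1,n\}$. A collision is excluded by
(b) if $n=0$, and by injectivity or~\eqref{eq:move} if $n\ge1$. If the first player is free, the
second is not. The test in line~\ref{line:free} implies $n'=n$ and the hypothesis of (c). So
$C^n$ is common, and~\eqref{eq:move} again excludes a collision. This proves $\Col(T)\le T^{-2}$.

\step{Step 3: recoveries are controlled by the gain from tracking.}
Let $S^*$ be a best fixed $m$-set. Let $G\in[0,mT]$ be the largest value of
$\sum_t(\ell_t(S^*)-\ell_t(U_t))$ over sequences of $m$-sets $U_t$ with at most $T^{1/8}$
switches. On any interval of rounds, no $m$-set beats $S^*$ by more than $G$.

Observe that $\Delta_t(i)=\min_{S\ni i}L_t(S)-\min_SL_t(S)$. Let $U$ attain the first minimum.
For $s\le t$,
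\[
\Delta_s(i)\le L_s(U)-L_s(S^*)+G\le L_t(U)-L_t(S^*)+2G\le\Delta_t(i)+2G.
\]
So $D_t(i)\le R+\Delta_t(i)+2G$. If $\Delta_t(i)\ge D_t(i)/4$, then
$F(D_t(i),\Delta_t(i))\le2$. Otherwise $D_t(i)\le3(R+G)$. Therefore $g_T\le3(R+G)$.

Put $Q=R+\sqrt{RG}$. We have $\rho(W+G)\le Q$, $T^{1/8}\rho(R+G)\le Q$ and
$T^{-3/16}G\le\sqrt m\,Q$. Hence on $\mathcal E$ the final tolerances $\bar\varepsilon,\bar u$ of
each player satisfy
\begin{equation}
\label{eq:Q}
\bar u+T\bar\varepsilon/W+G\bar u/W=\tO(Q).
\end{equation}

Fix a player, and let $S_t$ be the range of her final configuration $C$ in round $t$. Her arm is
uniform on $S_t$. It thus suffices to prove $\E\sum_t(\ell_t(S_t)-\ell_t(S^*))=\tO(R)$. We split
the rounds into three kinds. The complement of $\mathcal E$ contributes $\tO(1)$ to each.

\step{Step 4: free rounds.}
These contribute $c\sum_b\E\sum_t\langle x_t^b-\one_{S^*},\ell_t\rangle$. For nonnegative loss
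estimates, the standard bounds for follow-the-regularized-leader and mirror
descent~\cite[Ch.~28]{LS} give, for every feasible $y$,
\begin{align*}
\sum_t\langle x_t^1-y,\hat\ell_t^1\rangle&\le R\sum_i\ln\frac1{y(i)}+\frac1{2R}\sum_{t,i}\big(x_t^1(i)\hat\ell_t^1(i)\big)^2,\\
\langle x_t^2-y,\hat\ell_t^2\rangle&\le\sqrt T\big(\KL(y\|x_t^2)-\KL(y\|x_{t+1}^2)\big)+\frac1{2\sqrt T}\sum_ix_t^2(i)\big(\hat\ell_t^2(i)\big)^2.
\end{align*}
Represent an $m$-set $U$ by $y=(1-K/T)\one_U+(m/T)\one$, at total cost at most $mK$. Apply the
first bound with $U=S^*$. Sum the second over each constant segment of the sequence that attains
$G$, using $0\le\KL(y\|x_t^2)\le m\ln T$. By~\eqref{eq:unbiased} and $T^{1/8}\sqrt T=R$, free
rounds contribute at most $\tO(R)-cG$.

\step{Step 5: non-free rounds with $n=0$.}
We have $\Pb_t(\mu_*<(m+1)\varepsilon)=\tO(\varepsilon/W)$. By~\eqref{eq:Q}, such rounds
contribute $\tO(Q)$.

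Suppose instead that $\mu_*\ge(m+1)\varepsilon$, and let $i\in S_t$ and $i'\notin S_t$. If $d=m$,
then $\hat L_{t_0}(i)\le\hat L_{t_0}(i')$. If $d<m$, then $y_m<2W+mu\le3W$. Arm $i$ owns a
nonempty interval, so $v(i)<v_{(m)}+5W$, and hence $\hat L_{t_0}(i)=v(i)$. Since $d\ge r_0$, the
$r_0$ smallest arms belong to $S_t$. There is no cut after $r_0$, so
$\hat L_{t_0}(i')\ge v_{(r_0+1)}\ge v_{(m)}-2(m-1)W$. In both cases, on $\mathcal E$,
\begin{equation}
\label{eq:near}
L_{t_0}(i)-L_{t_0}(i')\le\Lambda W.
\end{equation}

The joint law under $\Pb_t$ of $C^0$, $\mu_*$, $n$ and the event of being free is the same in all
rounds of a block. We may therefore sum the losses over the block first, and then match
$S_t\setminus S^*$ with $S^*\setminus S_t$. For $i\notin S^*$ and $i'\in S^*$, let $Y_q^{ii'}$ be
the value of $L(i)-L(i')$ after $q$ blocks. By~\eqref{eq:shallow} and~\eqref{eq:near}, on
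$\mathcal E$ the remaining conditional contributions sum to at most
\[
\frac{\Lambda^2\bar u}W\sum_{i\notin S^*,\ i'\in S^*}\ \sum_q
\big[Y_{q+1}^{ii'}-Y_q^{ii'}\big]_+\,\one\{Y_q^{ii'}\le\Lambda W\}.
\]
The total decrease of $Y^{ii'}$ is at most $G$, because a comparator can replace $i'$ by $i$ in
exactly the blocks where $Y^{ii'}$ decreases. The inner sum is at most the total increase of
$\min\{Y^{ii'},(\Lambda+2)W\}$, and hence at most $(\Lambda+2)W+G$. By~\eqref{eq:Q}, the
contribution is $\tO(Q)$.

\step{Step 6: non-free rounds with $n\ge1$.}
In these rounds the player follows a perturbed leader. An arm with $\hat\Delta_{t-1}(i)>2W$ is
never in $S^k$, so $S^k$ is also the set of the $m$ smallest coordinates of
$\hat L_{t-1}-o^k+\zeta$. For $x\in\mathbb R^K$ define
\[
\psi(x)=\E_\zeta\min_{|S|=m}\langle\one_S-\one_{S^*},x+\zeta\rangle\le0,\qquad
\Phi_t(x)=\E_t\big[\one\{\text{not free},\ n\ge1\}\,\psi(x-o^n)\big].
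\]
The function $\Phi_t$ depends on the past only through $(\varepsilon,u)$. The derivative
$\partial_i\psi(x)$ is the probability that $i$ is among the $m$ smallest coordinates of
$x+\zeta$, minus $\one_{S^*}(i)$. So the conditional contribution of round $t$ is
$\langle\nabla\Phi_t(\hat L_{t-1}),\ell_t\rangle=\E_t\langle\nabla\Phi_t(\hat L_{t-1}),\hat\ell_t^1\rangle$.

Raising $x(i)$ by $a$ changes that probability by at most $a/R$, and not at all if it is already
zero. Since $\hat\ell_t^1$ has at most one nonzero coordinate,
\[
\langle\nabla\Phi_t(\hat L_{t-1}),\hat\ell_t^1\rangle\le\Phi_t(\hat L_t)-\Phi_t(\hat L_{t-1})
+\frac1{2R}\sum_i\hat\ell_t^1(i)^2\,\one\{\hat\Delta_{t-1}(i)\le2W\}.
\]
By~\eqref{eq:unbiased} and~\eqref{eq:rate}, the last terms have total expectation
$\tO(TW/R^2)=\tO(R)$. As $\Phi_T\le0$, the other terms sum to at most
\begin{equation}
\label{eq:tele}
-\Phi_1(0)+\sum_{t<T}\big(\Phi_t(\hat L_t)-\Phi_{t+1}(\hat L_t)\big).
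\end{equation}
We have $|\psi(-o^k)|\le m(h_k+R)$. By~\eqref{eq:shallow},
$-\Phi_1(0)\le m(2R+2H\Lambda^2\bar u)$.

To compare $\Phi_t$ with $\Phi_{t+1}$, evaluate both on one copy of
$(\mu_*,\mu_0,o^1,\dots,o^H,J)$. Given this copy, being non-free means that $Z+\theta$ lies in a
$1$-periodic set $\Pi$ that does not depend on the tolerances. So the probability over $\theta$ of
being non-free with $n\ge k$ is
\[
\alpha_{t,k}=\mathrm{Leb}\big([Z,Z+1)\cap[k,\infty)\cap\Pi\big).
\]
This is nondecreasing in $Z$, and $Z$ is nonincreasing in $(\varepsilon,u)$. Hence
$\alpha_{t,k}\ge\alpha_{t+1,k}$. Let $\bar\E$ average over the copy, and put $\psi_0=0$ and
$\psi_k=\psi(x-o^k)$. Then
\[
\Phi_t(x)=\sum_{k=1}^H\bar\E\big[\alpha_{t,k}(\psi_k-\psi_{k-1})\big].
\]
Here $\psi_1-\psi_0\le0$, and $\psi_k-\psi_{k-1}\le4mh_k$ for $k\ge2$. Thus, for every $x$,
\[
\Phi_t(x)-\Phi_{t+1}(x)\le4m\sum_{k\ge2}h_k\,\bar\E[\alpha_{t,k}-\alpha_{t+1,k}].
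\]
The right side telescopes in $t$. Moreover, $\bar\E\alpha_{1,k}\le1-2c$, and
$\bar\E\alpha_{T,k}\ge1-2c-\Lambda^2\bar u/h_k$ by~\eqref{eq:shallow}. So~\eqref{eq:tele} is
$\tO(R+\bar u)$ on every sample path, and these rounds contribute $\tO(Q)$.

\smallskip
Adding Steps 4--6 gives $\tO(R+\sqrt{RG})-cG$. This is $\tO(R)$, because
$A\sqrt{RG}-cG\le A^2R/(4c)$ for all $A$. Passing to the real run adds at most $mT\cdot T^{-2}$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

We now show that the exponent $5/8$ cannot be lowered. We first join a few instances into a
cycle. We then show that a good strategy must assign arms consistently along the cycle, which is
impossible. Symbols introduced in Sec.~\ref{sec:alg} are redefined here.

\subsection{A Cycle of Instances}

Let $w=T^{-1/8}\le\frac14$ and $H=\lceil\log_2T\rceil+1$. Given their means, all losses are
independent Bernoulli variables. The $m-2$ arms of $E=\{4,\dots,m+1\}$ have mean $0$, and the arms
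above $m+1$ have mean $1$. For each ordering $(k,k',i)$ of $\{1,2,3\}$, define two instances by the
means of arms $k,k',i$:
\[
P(k)=\big(\tfrac14,\ \tfrac14+w,\ \tfrac14+w\big),\qquad
P(k,k')=\big(\tfrac14,\ \tfrac14+w,\ \tfrac12+w\big).
\]
We connect them by two kinds of paths.

A \emph{short path} joins $P(k,k')$ to $P(k',k)$. Its means are
$(\frac14+x,\ \frac14+w-x,\ \frac12+w)$ for $x\in[0,w]$.

A \emph{long path} joins $P(k)$ to $P(k,k')$. For each dyadic interval
$I\subseteq\{1,\dots,2^{H-1}\}$, draw an independent variable $U_I$ with density
$e^{-|y|/\sigma}/(2\sigma)$, where $\sigma=1/(8H^2)$. Put
\[
X_s=\sum_{I\ni s}U_I,\qquad h(y)=\min\big\{\tfrac14,\ [e^y-1/T]_+\big\}.
\]
For $x\in[-\ln T-1,\,1]$, the means in round $s$ are
$(\frac14,\ \frac14+w,\ \frac14+w+h(x+X_s))$. The event $\mathcal X=\{\max_s|X_s|\le1\}$ fails with
probability at most $4Te^{-8H}\le T^{-7}$. On $\mathcal X$, the ends of the path are exactly $P(k)$
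and $P(k,k')$. Also on $\mathcal X$, with $\Delta=e^x$,
\begin{equation}
\label{eq:h}
h(x+X_s)+1/T\ge\Delta/11,\qquad h'(x+X_s)\le3\Delta.
\end{equation}
Along both paths, the set $S^*=E\cup\{k,k'\}$ has the smallest mean loss in every round.

\subsection{Regret Analysis}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that, for all $2\le m<K$ and $T\ge C_0m^2$, every
strategy satisfies
\[
\Reg(T)+mT\,\Col(T)\ \ge\ \frac{c_0\,T^{5/8}}{m\ln^2T}.
\]
\end{theorem}

\begin{proof}
Let $\alpha>0$ be a small absolute constant, and set
\[
\beta=\frac\alpha{mH^2},\qquad B=\beta T^{5/8},\qquad \Gamma=\frac{mH^4}\alpha.
\]
Take $C_0$ so large that $w\le\frac14$, $B\ge1$ and $1/T\le\alpha/m$. Suppose that
$\Reg(T)+mT\Col(T)\le B$. Constants in $O(\cdot)$ are absolute and do not depend on $\alpha$.

\step{Step 1: independent players.}
Let $\omega$ collect all shared and private randomness. In the \emph{decoupled run}, each player
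receives her own independent Bernoulli sample of the arm she picks, and never receives collision
feedback. Given $\omega$ and the means, the players are then independent. Players who do not collide
read different entries of the loss table. So the real and decoupled runs can be coupled to agree
until the first collision.

Let $r_t\in[0,m]$ be the \emph{excess} of round $t$: charge $1$ to each colliding player, charge each
other player the mean of her arm, and subtract the mean of $S^*$. Each of our instances is a
distribution over oblivious loss sequences. Hence $\E\sum_tr_t\le\Reg(T)$ in the real run, and
\begin{equation}
\label{eq:budget}
\E\sum_tr_t\le B
\end{equation}
in the decoupled run. We work with the decoupled run from now on.

For a set $Q$ of arms, let $\mathcal B_t(Q)$ be the event that some arm of $Q$ is not played by exactly
one player in round $t$. A collision gives $r_t\ge1$, since the means in $S^*$ are at most $\frac12$.
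Comparing means then gives the following.
\begin{enumerate}
\item On a short path, $\mathcal B_t(S^*)$ implies $r_t\ge\frac14$.
\item On a long path, $\mathcal B_t(E\cup\{k\})$ implies $r_t\ge w+h(x+X_t)$.
\item On a long path, any play of arm $i$ implies $r_t\ge h(x+X_t)$.
\end{enumerate}

Fix a path and a player $j$. Let $Q\subseteq S^*$ on a short path, and $Q\subseteq E\cup\{k\}$ on a
long path. Define
\[
f=\one\{A_t^j\in Q\},\qquad
\bar f=\one\{\text{some arm of $Q$ is played by no player other than $j$ in round $t$}\},
\]
and $p(x)=\E_x[f\mid\omega]$. Outside $\mathcal B_t(Q)$ we have $f=\bar f$. Write $\|\cdot\|$ for the
expected absolute value over $\omega$ and a uniform $t\in[T]$. We show that $p$ changes by
$O(\alpha/m)$ in this norm along the path.

The function $p$ is Lipschitz. Differentiating the likelihood of player $j$'s transcript gives, for
almost every $x$,
\[
p'(x)=\E_x[fM_T\mid\omega],\qquad
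M_\tau=\sum_{s\le\tau}\phi_s,\qquad
\phi_s=\frac{\partial\lambda_s}{\partial x}\cdot\frac{Y_s-\lambda_s}{\lambda_s(1-\lambda_s)}.
\]
Here $Y_s$ is her observation, $\lambda_s$ is the mean of her arm, and $\phi_s=0$ for arms whose mean
does not vary. Means that vary lie in $[\frac14,\frac34]$, so
$|\phi_s|\le4|\partial\lambda_s/\partial x|\le4$. Given $\omega$ and the means, $M$ is a martingale that
is independent of $\bar f$. So for every stopping time $\tau\le T$ of player $j$,
\begin{equation}
\label{eq:score}
\big|\E_x[fM_\tau\mid\omega]\big|=\big|\E_x[(f-\bar f)M_\tau\mid\omega]\big|
\le\E_x\big[\one_{\mathcal B_t(Q)}|M_\tau|\ \big|\ \omega\big].
\end{equation}

\step{Step 2: short paths.}
By Azuma's inequality, $|M_T|\le4\sqrt{8TH}$ except with probability $T^{-4}$. Always $|M_T|\le4T$.
By~\eqref{eq:budget}, the average of $\Pb(\mathcal B_t(Q))$ over $t$ is at most $4B/T$.
Thus~\eqref{eq:score} gives
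\[
\int\|p'(x)\|\,dx=O\big(wB\sqrt{H/T}+1/T\big)=O\big(\beta\sqrt H+1/T\big)=O(\alpha/m).
\]

\step{Step 3: long paths.}
Fix $x$ and let $\Delta=e^x$. By~\eqref{eq:h} and~\eqref{eq:budget}, player $j$ plays arm $i$ at most
$11(B+1)/\Delta+T^{-6}\le25B/\Delta$ times in expectation. Let $N=\lceil\Gamma B/\Delta\rceil$. Let $\tau$
be the round of her $N$th play of arm $i$, or $T$ if there is none. Then $\Pb(\tau<T)\le25/\Gamma$. We
treat $M_\tau$ and $M_T-M_\tau$ separately.

On $\mathcal X$, the martingale moves at most $N$ times up to $\tau$, at predictable times and by at most
$12\Delta$ each time. By Azuma's inequality, $|M_\tau|\le12\Delta\sqrt{8NH}$ except with probability
$T^{-4}$. By~\eqref{eq:h} and~\eqref{eq:budget}, the average of $\Pb(\mathcal B_t(Q)\cap\mathcal X)$ over
$t$ is at most $11B/(T(w+\Delta))$. So~\eqref{eq:score} gives
\begin{equation}
\label{eq:head}
\big\|\E_x[fM_\tau\mid\omega]\big\|=O\Big(\frac{B\sqrt{\Gamma HB\Delta}}{T(w+\Delta)}+T^{-2}\Big).
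\end{equation}

The random drift controls the remainder, however many samples it contains. The derivative of the
log-likelihood with respect to $U_I$ is $\sum_{s\in I}\phi_s$, where $\phi_s=0$ for $s>T$. Given $\omega$
there are finitely many transcripts, and each has a bounded Lipschitz likelihood. Integrating by parts
against the density of $U_I$ shows that every function $\Psi$ of the transcript satisfies
\[
\E_x\Big[\Psi\sum_{s\in I}\phi_s\ \Big|\ \omega\Big]=\frac1\sigma\,\E_x\big[\Psi\,\mathrm{sgn}(U_I)\mid\omega\big].
\]
If $\tau<T$, let $\mathcal I(\tau)$ be the partition of $\{\tau+1,\dots,2^{H-1}\}$ into maximal dyadic
intervals. It has at most $H$ members. Let $\mathcal I(T)$ be empty. Apply the identity with
$\Psi=f\,\one\{I\in\mathcal I(\tau)\}$ and sum over $I$. This yields
\begin{equation}
\label{eq:tail}
\big\|\E_x[f(M_T-M_\tau)\mid\omega]\big\|\le\frac H\sigma\,\Pb(\tau<T)=O(H^3/\Gamma).
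\end{equation}
The range of $x$ has length at most $2H$, and $\int_{\mathbb R}e^{x/2}/(w+e^x)\,dx=\pi/\sqrt w$.
Integrating~\eqref{eq:head} and~\eqref{eq:tail}, we obtain
\[
\int\|p'(x)\|\,dx=O\Big(\frac{B^{3/2}\sqrt{\Gamma H}}{T\sqrt w}+\frac{H^4}\Gamma+\frac1T\Big)
=O\Big(\beta^{3/2}\sqrt{\Gamma H}+\frac\alpha m\Big)=O(\alpha/m).
\]
Replacing the ends of the path by $P(k)$ and $P(k,k')$ adds at most $2T^{-7}$.

\step{Step 4: going around the cycle.}
Write $a\approx b$ when $\|a-b\|=O(\alpha/m)$. Let $q_k^j=\Pb(A_t^j=k\mid\omega)$ under $P(k)$, and let
$e^j=\Pb(A_t^j\in E\mid\omega)$ under $P(1)$. Consider player $j$ under $P(k,k')$, given $\omega$.
\begin{enumerate}
\item She plays $k$ with probability $\approx q_k^j$, by the long path from $P(k)$.
\item She plays $k'$ with probability $\approx q_{k'}^j$, by the long path from $P(k')$ to $P(k',k)$
followed by a short path.
\item She plays in $E$ with probability $\approx e^j$, since the paths connect all nine instances.
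\item She plays outside $E\cup\{k,k'\}$ with probability $\approx0$, by~\eqref{eq:budget}.
\end{enumerate}
Hence $q_k^j+q_{k'}^j+e^j\approx1$ for all three pairs $\{k,k'\}$. Adding two of these relations and
subtracting the third gives $q_1^j\approx(1-e^j)/2\le\frac12$. Choose $\alpha$ small. By Markov's inequality
and a union bound, $\max_jq_1^j\le\frac23$ with probability at least $\frac12$ over $(\omega,t)$.

For such $(\omega,t)$, let $o_j=q_1^j/(1-q_1^j)\le2$ and $o=\sum_jo_j$. Under $P(1)$ the means are
deterministic, so the players are independent given $\omega$. Exactly one of them plays arm $1$ with
probability
\[
\frac o{\prod_j(1+o_j)}\le\frac o{1+o+(o^2-2o)/2}=\frac o{1+o^2/2}\le\frac1{\sqrt2}<\frac34.
\]
So under $P(1)$, the average of $\Pb(\mathcal B_t(\{1\}))$ over $t$ is at least $\frac18$. Each such round
has excess at least $w$. Therefore $\E\sum_tr_t\ge T^{7/8}/8>B$, contradicting~\eqref{eq:budget}.
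\end{proof}

For a collision-free strategy, $mT\Col(T)\le m$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus show
that the minimax regret of collision-free strategies is $\widetilde\Theta(T^{5/8})$ for every fixed
$2\le m<K$.

\section{Related Work}
\label{sec:related}

One line of work studies adversarial losses and permits collisions; see~\cite{BP} for a survey. With
announced collisions, Alatur, Levy and Krause~\cite{ALK} obtained regret $\tO(T^{2/3})$, and~\cite{BLPS}
obtained $\tO(\sqrt T)$ for two players. Without announcements, \cite{BLPS} obtained $\tO(T^{1-1/(2m)})$,
and Shi and Shen~\cite{SS} gave bounds for restricted adversaries. The best published bound that we know is
Gan's $O(m^{3/2}\sqrt{KT}\log^2(KmT))$~\cite{Gan}, which needs no shared randomness. These strategies are
not collision-free. The authors of~\cite{BLPS} also remarked that coupled private copies of Exp3 drift apart
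too quickly to reach $\sqrt T$. Theorem~\ref{thm:lower} shows that an obstacle of this kind applies to all
collision-free strategies.

The closest work forbids collisions and assumes i.i.d.\ losses. The papers~\cite{BB,BBS} reach regret of
order $\sqrt{T\log T}$ for fixed $K$, and Liu and Sellke~\cite{LiuS} study gap-dependent rates. The
obstruction formed by an odd cycle of instances comes from~\cite{BB}. Random cuts between sorted estimates,
and compatible assignments along a tree, come from~\cite{BBS}. Our algorithm must additionally keep the
selection probabilities close to a gradient field and cope with arms that recover. Our lower bound must
additionally defeat adaptive sampling, which is the purpose of~\eqref{eq:tail}.

We also use several tools from other problems. Capped selection vectors with dependent rounding~\cite{GKPS}
were applied to multiple-play bandits by Uchiya, Nakamura and Kudo~\cite{UNK}. Our interval rule is a
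stretched form of systematic sampling~\cite{Madow}. Implementing a perturbed leader by a randomly shifted
lattice is due to Kalai and Vempala~\cite{KV}. Learner~2 is the projection method of Herbster and
Warmuth~\cite{HW}, and negative regret is used to cancel other terms in~\cite{ALNS}. The derivative
bound~\eqref{eq:score} is akin to the lower bound for replicable coin testing~\cite{ILPS}. Multi-scale random
losses were used by Dekel, Ding, Koren and Peres~\cite{DDKP} for bandits with switching costs.

\section{Conclusion}
\label{sec:conclusion}

We have shown that adversarial multi-player bandits without communication or collisions have minimax regret
$\widetilde\Theta(T^{5/8})$ for any $2\le m<K$. The algorithm \alg{} attains this rate with shared randomness
against an oblivious adversary. The lower bound holds even when one fixed set has the best mean loss in every
round and only one arm's mean changes over time. We have not optimized the powers of $K$ and $\log T$, which
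are large in Theorem~\ref{thm:upper}; their best values remain open.

\end{document}
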